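\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,url}
\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Cm}{C_{\max}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\KL}{\operatorname{KL}}

\title{Online Data Poisoning Without the Simulation Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Zhu and Lessard bounded what an online poisoning attacker loses by planning with an estimate of the data distribution. We give a simpler proof of their bound, with no loss in constants or generality. We run the attacker's policy and the optimal policy on the same clean stream and subtract their costs before taking expectations. The control-theoretic part of the proof then becomes one chain of inequalities, with no Bellman equation, contraction, centering step or simulation lemma. The remaining sampling step is the classical one.
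\end{abstract}

\section{Problem Statement}

A defender of an online learner might hope that an attacker is handicapped by not knowing how the data are generated. Zhang, Zhu and Lessard~\cite{zzl} showed that the handicap is small. If the data distribution has finite support, an attacker who plans with $n$ clean samples pays only $O(n^{-1/2})$ more than one who knows the distribution.

This paper gives a short, self-contained proof of their result. Their model has three parties.
\begin{itemize}
\item The \textbf{environment} emits a clean stream $z_0,z_1,\ldots\in\Z$ of independent draws from a distribution $P$.
\item The \textbf{victim} holds a model $\theta_t\in\Theta$. When handed a point $a_t\in\Z$, it moves to $\theta_{t+1}=f(\theta_t,a_t)$, where $f$ is deterministic.
\item The \textbf{attacker} sees $\theta_t$ and $z_t$, hands the victim a point $a_t$ in place of $z_t$, and pays $g(\theta_t,z_t,a_t)$. It knows $f$ and $g$, but has only an estimate $\hat P$ of $P$.
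\end{itemize}
The proof uses one feature of this model: nothing the attacker does changes the law of the clean stream.

\section{Related Work}

The earlier proofs of this kind of bound that we know of go through a \textbf{simulation lemma}, which compares the values of one policy in two models and originates with Kearns and Singh~\cite{ks}. The proof in~\cite{zzl} follows Jiang's notes~\cite{jiang}. It subtracts two Bellman equations, centers the value function to gain a factor $1/2$, solves a sup-norm recursion, and applies the result to each of two policies. A common variant replaces the recursion by a resolvent identity. Ariq and Ahmad~\cite{aa} subtract two such identities to compare policies directly, which leaves two occupancy measures and two Bellman residuals to control.

The closest argument to ours is that of Lobel and Parr~\cite{lp}, who also expand the value as a series. They bound the overlap of state distributions by induction, split each expectation at that overlap, and apply the resulting lemma twice. Their lemma is stated for general MDPs and is sharper when the model error is large. They also record that state distributions drift apart at most linearly in time.

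These arguments work with distributions on states, and two policies in two models produce four such distributions. Clean streams have only two distributions, shared by both policies, so the costs can be subtracted pointwise. The difference already lies in a symmetric interval, and the right constant appears without further work.

\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
 & \cite{zzl,jiang} & \cite{lp} & This paper\\
\midrule
Error over time & Bellman contraction & overlap induction & telescoping a product\\
Gaining the factor $1/2$ & centering & splitting at the overlap & not needed\\
Single-policy lemma & proved, used twice & proved, used twice & not needed\\
\bottomrule
\end{tabular}
\end{center}

Our ingredients are classical, and we claim only their arrangement. Treating a policy's cost as a deterministic function of \textbf{shared randomness} is the idea of PEGASUS~\cite{nj}. Kalyanakrishnan, Shah and Guguloth~\cite{ksg} use a related view to analyze planning in an empirical model. Subtracting a nonpositive empirical excess cost is the usual first step in analyzing empirical risk minimization, and changing one factor of a product at a time is the hybrid argument. Our sampling step is the standard proof of the Bretagnolle--Huber--Carol inequality (see~\cite{weissman}). It is essentially the one in~\cite{zzl}.

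Recent work on MDPs with \textbf{exogenous inputs} obtains sharper rates by longer arguments. Wan et al.~\cite{wan} prove nearly minimax regret bounds for plug-in planning over a finite horizon. Pla et al.~\cite{pla} give a variance-reduced algorithm for finite discounted models whose sample complexity has the optimal scaling $(1-\gamma)^{-3}$, up to logarithms.

\section{An Optimal Control Formulation}

We describe the control problem of~\cite{zzl} in terms of the clean stream. All maps are measurable, and $0\le g\le\Cm$. The compactness and continuity assumed in~\cite{zzl} to bound $g$ play no further role.

\begin{itemize}
\item A \textbf{state} is a pair $s=(\theta,z)\in S=\Theta\times\Z$. A \textbf{policy} $\phi:S\to\Z$ plays $a_t=\phi(\theta_t,z_t)$.

\item Fix the starting state $s=(\theta_0,z_0)$. Under $\phi$, the points $z_1,\ldots,z_t$ determine the run through time $t$. So the \textbf{running cost} at time $t$ is a function $g_t^\phi:\Z^t\to[0,\Cm]$, whose definition involves no probability distribution.

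\item Fix a discount factor $\gamma\in(0,1)$. When the data are drawn from $Q$, the \textbf{value} of $\phi$ is its expected discounted cost,
\begin{equation}\label{eq:V}
V_Q^\phi(s)=\sum_{t\ge0}\gamma^t\int g_t^\phi\,dQ^t .
\end{equation}
Here $Q^t$ is the $t$-fold product measure, and $Q^0$ is the unit mass on the empty stream.
\end{itemize}

Let $\phi^\star$ and $\hat\phi$ be optimal policies for $P$ and $\hat P$, respectively. As usual, an optimal policy minimizes the value at every state.\footnote{This is the meaning used in the proof in~\cite{zzl}, at the step marked ``opt.'' Optimality only for an initial distribution would leave a policy arbitrary at unreachable states, and the bound over all states could then fail even for $\hat P=P$.} The \textbf{optimality gap} is
\[
\gap(s)=V_P^{\hat\phi}(s)-V_P^{\phi^\star}(s).
\]

\section{Theoretical Analysis}

For a signed measure $\mu$, let $\|\mu\|_1$ be the total mass of $|\mu|$. This is the $L_1$ norm of its density or mass function when it has one. The first statement is Proposition~1 of~\cite{zzl}. All proofs are in the Appendix.

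\begin{prop}\label{prop:gap}
For any distributions $P,\hat P$ on $\Z$ with $\|P-\hat P\|_1\le\epsilon$,
\[
\sup_{s\in S}\gap(s)\le\frac{\gamma\Cm\epsilon}{(1-\gamma)^2}.
\]
\end{prop}

The proposition is deterministic, so it still applies when $\hat P$ and $\hat\phi$ are computed from a sample. This leads to the main theorem.

\begin{thm}\label{thm:main}
Let $P$ have $N$ support points, let $\hat P$ be the empirical distribution of $n$ independent draws from $P$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\sup_{s\in S}\gap(s)\le\frac{2\gamma\Cm}{(1-\gamma)^2}\sqrt{\frac1{2n}\ln\frac{2^N}{\delta}} .
\]
\end{thm}

Theorem~2 of~\cite{zzl} is the same statement with the larger number $2^{N+1}$ in place of $2^N$.

The proof also shows where the bound is wasteful. Changing its last estimate improves the dependence on the horizon to the scaling found in~\cite{wan,pla}. The two results above do not depend on this corollary of the proof.

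\begin{cor}\label{cor:horizon}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$,
\[
\sup_{s\in S}\gap(s)\le\frac{2\gamma\Cm}{(1-\gamma)^{3/2}}\sqrt{\frac1n\ln\frac{2^{N-1}}{\delta}} .
\]
\end{cor}

\section{Conclusion}

The attacker's optimality gap can be bounded without estimating the value of either policy. It is enough to integrate their cost difference against the difference of two product measures. This removes the dynamic programming from the proof in~\cite{zzl}, leaving the triangle inequality and a binomial tail bound.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:gap}}

\begin{proof}
Fix $s$ and put $r_t=g_t^{\hat\phi}-g_t^{\phi^\star}$, so that $|r_t|\le\Cm$. By~\eqref{eq:V}, $\gap(s)=\sum_t\gamma^t\int r_t\,dP^t$. The same sum with $\hat P$ in place of $P$ is at most $0$, because $\hat\phi$ is optimal for $\hat P$. Subtracting it gives
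\begin{equation}\label{eq:chain}
\begin{aligned}
\gap(s)&\le\sum_{t\ge0}\gamma^t\int r_t\,d(P^t-\hat P^t)
\le\Cm\sum_{t\ge0}\gamma^t\,\|P^t-\hat P^t\|_1\\
&\le\Cm\sum_{t\ge0}\gamma^t\,t\epsilon
=\frac{\gamma\Cm\epsilon}{(1-\gamma)^2}.
\end{aligned}
\end{equation}
The last inequality holds because $P^t-\hat P^t=\sum_{i=1}^t\hat P^{i-1}\otimes(P-\hat P)\otimes P^{t-i}$ is a sum of $t$ terms, each of norm $\|P-\hat P\|_1\le\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $x=\sqrt{\ln(2^N/\delta)/(2n)}$. For each subset $B$ of the support, $n\hat P(B)$ is binomial, so Hoeffding's inequality~\cite{hoeffding} gives
\[
\Pr\bigl[\hat P(B)-P(B)>x\bigr]\le e^{-2nx^2}=\delta/2^N .
\]
There are $2^N$ subsets. Hence, with probability at least $1-\delta$,
\[
\|P-\hat P\|_1=2\max_B\bigl(\hat P(B)-P(B)\bigr)\le2x,
\]
where the maximum is attained at $B=\{z:\hat P(z)>P(z)\}$. Take $\epsilon=2x$ in~\eqref{eq:chain}.
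\end{proof}

For completeness, here is the usual proof of the binomial bound. Let $p=P(B)$ and $\psi(\lambda)=\ln(1-p+pe^\lambda)$. Then $\psi(0)=0$, $\psi'(0)=p$ and $\psi''=\psi'(1-\psi')\le1/4$, so $\psi(\lambda)\le p\lambda+\lambda^2/8$. Markov's inequality with $\lambda=4x$ bounds the probability by $e^{n(\psi(\lambda)-\lambda(p+x))}\le e^{-2nx^2}$.

\subsection{Proof of Corollary~\ref{cor:horizon}}

Adding up relative entropy along a trajectory is a standard device; see, for example, \cite[proof of Lemma~4.10]{chen}. We use two published results, writing $D=\KL(\hat P\|P)$. Pinsker's inequality states that $\|\mu-\nu\|_1\le\sqrt{2\KL(\mu\|\nu)}$ for probability measures $\mu,\nu$. Agrawal~\cite[Theorem~I.3]{agrawal} proves that $\mathbb E\,e^{\lambda D}\le(1-\lambda/n)^{-(N-1)}$ for $0\le\lambda<n$.

\begin{proof}
Since $\KL(\hat P^t\|P^t)=tD$, the first line of~\eqref{eq:chain}, Pinsker's inequality and Cauchy--Schwarz give, for every $s$,
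\[
\gap(s)\le\Cm\sqrt{2D}\sum_{t\ge1}\gamma^t\sqrt t
\le\Cm\sqrt{2D}\,\Bigl(\sum_{t\ge1}\gamma^t\Bigr)^{1/2}\Bigl(\sum_{t\ge1}t\gamma^t\Bigr)^{1/2}
=\frac{\gamma\Cm\sqrt{2D}}{(1-\gamma)^{3/2}} .
\]
Agrawal's bound at $\lambda=n/2$ and Markov's inequality give $D\le\frac2n\ln(2^{N-1}/\delta)$ with probability at least $1-\delta$. Substituting this proves the claim.
\end{proof}

\end{document}
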